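# Just Spin It! A Short Proof of the Approximation Gap in Explicit Equilibrium Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium matching (EqM) fits one vector field to all noise levels at once. Querol, Hayashi, and Nagahara showed that the optimal field can have an asymmetric Jacobian, and that every explicit energy then misses it by a fixed positive amount. We give a direct proof of this gap from the definition of the derivative and Pythagoras' theorem. On a small ball, a differentiable field is, to first order, a gradient plus a rigid rotation, and the rotation is orthogonal to all gradients. The proof uses no approximating sequence, test function, integration by parts, or second derivative. It needs differentiability at only one point, and it determines the local error with its exact leading constant. One covariance identity then shows that the asymmetry occurs under the standard noise prior and schedule of EqM.

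## I. Introduction

EqM [2] trains a generative field by regression, without telling the network how much noise its input contains. The network can output the field directly, or it can output a scalar energy whose gradient is the field. The second variant, EqM-E, supplies energy values but can express only gradients.

Querol *et al.* [1] proved that this restriction has a cost. Their main theoretical result, Propositions 2 and 3 of [1], has two parts. The optimal field is a mixture of gradients whose Jacobian need not be symmetric. Wherever it is asymmetric, the excess loss of EqM-E is bounded away from zero over all energies.

The second part requires more than showing that the target is not a gradient, because the target could still be a limit of gradients. The proof in [1] rules this out by contradiction, passing a weak form of the curl through an $L^2$ limit. We observe that the first-order Taylor expansion of the target already displays the error that no energy can remove.

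Our contributions are:

1. We prove the gap with one chain of inequalities, under weaker hypotheses and with an explicit lower bound.
2. We replace three separate example computations in [1], one of them numerical, with one identity valid for every schedule and every prior on $[0,1)$.

## II. Related Work

### A. Fields Learned Without the Noise Level

Sahraee-Ardakan *et al.* [3] express the optimal noise-unconditional field as a posterior average of per-level fields and analyze it through Tweedie's formula [4]. The formula for its asymmetry, the gap, and the use of a single data point as a test case are due to [1]. That paper is the closest earlier work and contains the only proof of the gap that we know.

### B. Projection Onto Gradient Fields

Chao *et al.* [5] test score models for conservativity through Jacobian asymmetry. Horvat and Pfister [6] and Khelifa *et al.* [7] apply the Helmholtz–Hodge decomposition to scores and score errors, respectively. Barco *et al.* [8] learn an energy by projecting a velocity field onto gradients. Our argument never constructs such a projection.

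### C. Local Rotation in Fluid Kinematics

Our geometric ingredients are classical. Splitting a velocity field locally into translation, strain, and rotation is the Cauchy–Stokes decomposition. Reading vorticity as the spin of a small ball goes back to Stokes [9], [10, Sec. 2.3]. The orthogonality of this spin to gradients is a special case of Helmholtz orthogonality. What we add is the observation that this special case suffices for the theorem of [1].

## III. Preliminaries

### A. The Regression Problem

For data $x$, Gaussian noise $\epsilon$, and a hidden level $\gamma$, the input is $z=\gamma x+(1-\gamma)\epsilon$. Given a schedule $c$, EqM minimizes

$$\mathcal L(F)=\tfrac12\,\mathbb E\,\|F(z)-c(\gamma)(\epsilon-x)\|^2 .$$

As in any least-squares problem, the minimizer is $F^\star(z)=\mathbb E[c(\gamma)(\epsilon-x)\mid z]$, and $\mathcal L(F)-\mathcal L(F^\star)=\frac12\mathbb E\|F(z)-F^\star(z)\|^2$.

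### B. The Gap

Let $q$ be the density of $z$. The infimum of the excess loss over explicit energies is

$$\mathcal L_{\rm cons}=\inf_{E\in C^1(\mathbb R^D)}\ \frac12\int\|\nabla E-F^\star\|^2\,q\,dz. \tag{1}$$

The infimum in [1] runs over $C^2$ energies with square-integrable gradient. Our class is larger, so our lower bounds apply to theirs.

## IV. Why No Energy Closes the Gap: Spinning a Ball Changes Nothing

This section explains the argument. Appendices A–D give the statements and complete proofs. The gap itself needs only Propositions 1 and 3.

### A. What a Field Looks Like Up Close

Place the origin at a point where the Jacobian of $F$ has antisymmetric part $A\ne0$. The constant term and the symmetric linear term of $F$ together form the gradient of a quadratic $Q$, so

$$F(z)=\nabla Q(z)+Az+o(\|z\|).$$

The field $Az$ is the velocity of a rigid rotation about the origin.

### B. What an Energy Can Remove

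Rotating a ball about its center does not change the average of any energy over it. The rate of change of this average is the average of $\nabla E\cdot Az$, which is therefore zero. An energy can cancel $\nabla Q$, but it cannot reduce the norm of $Az$. On a ball of radius $r$, that norm is proportional to $r$, while the remainder is $o(r)$.

### C. What Becomes Simpler

Table I follows the steps of the earlier proof. Both arguments exploit a field orthogonal to gradients. In [1], it is an auxiliary field built from a bump function, and a separate argument shows that it detects the target. Here it is a term of the target's own expansion.

**Table I.** The two proofs of the positive gap.

| Step | Querol *et al.* [1] | This paper |
|---|---|---|
| Uniformity over energies | Approximating sequence, $L^2$-continuous functional, contradiction | The bound does not contain $E$ |
| Localization | Curl entry of fixed sign on a smaller ball, bump function | Definition of the derivative |
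| Handling the energy | Integration by parts, Schwarz's theorem | Rotation invariance of a ball |
| Handling the target | Second integration by parts | Pythagoras' theorem |
| Regularity | $F^\star\in C^1$ near $z_0$, $E\in C^2$ | $F^\star$ differentiable at $z_0$, $E\in C^1$ |

## V. Conclusion

The approximation gap of EqM-E follows from the orthogonality of one Taylor term to all gradients. The same argument gives the antisymmetric Jacobian a metric meaning: up to a dimensional constant, its norm is the rate at which the distance to gradient fields grows with the radius of a small ball. The resulting bound uses only one ball and can be very small in high dimension. Like the theorem in [1], it makes no claim about sample quality.

## Appendix A: Setting and Assumptions

*Notation.* The variables $x\sim p_{\rm data}$ on $\mathbb R^D$, $\epsilon\sim\mathcal N(0,I)$, and $\gamma\sim\pi$ on $[0,1]$ are independent. We write $\varphi$ for the density of $\epsilon$ and $p_\gamma$ for the density of $z$ given $\gamma$, and set

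$$q=\int p_\gamma\,\pi(d\gamma),\qquad w_\gamma=p_\gamma/q .$$

Thus $w_\gamma(z)\pi(d\gamma)$ is the posterior of the level, written $p(\gamma\mid z)\,d\gamma$ in [1]. The schedule $c\ge0$ is piecewise $C^1$ with $c(1)=0$, so integrals with a factor $c$ are taken over $[0,1)$.

For a field $F$, let $(J_F)_{ij}=\partial_jF_i$ and $A_F=\frac12(J_F-J_F^\top)$. For vectors, let $u\wedge v=\frac12(uv^\top-vu^\top)$, which vanishes exactly when $u$ and $v$ are linearly dependent. A field is *conservative* if it is a gradient.

*Assumptions.* These are the standing assumptions of [1], without the $C^2$ requirement on energies.

- **(A1)** $\mathbb E\|x\|^2<\infty$.
- **(A2)** Differentiation in $z$ commutes with the integrals over $\gamma$.
- **(A3)** $F^\star$ is $C^1$ on the region considered.

Assumption (A1) makes $\mathcal L(F^\star)$ finite. Only Proposition 2 uses (A2) and (A3).

## Appendix B: Gradient Fields and Rigid Rotations

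Let $B_r$ be the ball of radius $r$ about $z_0$, and let $\|G\|_r$ be the root mean square of a field $G$ over $B_r$.

**Proposition 1 (Local distance to gradient fields).** *Let $F$ be a measurable field that is differentiable at $z_0$, and let $A=A_F(z_0)$. As $r\to0$,*

$$\inf_{E\in C^1}\|F-\nabla E\|_r=\frac{\|A\|_{\rm Frob}}{\sqrt{D+2}}\;r+o(r). \tag{2}$$

*Proof.* Take $z_0=0$. The matrices $e^{sA}$ are orthogonal, so for every $E\in C^1$ the integral $\int_{B_r}E(e^{sA}z)\,dz$ is independent of $s$. Its derivative at $s=0$ is

$$\int_{B_r}\nabla E(z)\cdot Az\,dz=0. \tag{3}$$

Put $Q(z)=F(0)\cdot z+\frac12z\cdot J_F(0)z$. Differentiability gives $F=\nabla Q+Az+\rho$ with $\|\rho\|_r=o(r)$. By (3), $Az$ is orthogonal to $\nabla(Q-E)$. The triangle inequality and Pythagoras' theorem therefore give

$$\|F-\nabla E\|_r\ \ge\ \|Az+\nabla(Q-E)\|_r-\|\rho\|_r\ \ge\ \|Az\|_r-\|\rho\|_r. \tag{4}$$

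The choice $E=Q$ has error at most $\|Az\|_r+\|\rho\|_r$. Finally, $zz^\top$ has mean $r^2I/(D+2)$ over $B_r$, so $\|Az\|_r=r\|A\|_{\rm Frob}/\sqrt{D+2}$. ∎

## Appendix C: The Optimal Field and Its Asymmetry

The two formulas below are derived as in [1], with the Tweedie step shortened and proved in place.

**Proposition 2 (Mixture of gradients; [1, Prop. 2]).** *Assume (A1)–(A3). Set $\Psi_0(z)=\frac12\|z-\mathbb Ex\|^2$ and, for $0<\gamma<1$,*

$$\Psi_\gamma(z)=-\frac1\gamma\Big(\tfrac12\|z\|^2+(1-\gamma)\log p_\gamma(z)\Big).$$

*Then*

$$F^\star=\int c(\gamma)\,w_\gamma\nabla\Psi_\gamma\,\pi(d\gamma),\qquad A_{F^\star}=\int c(\gamma)\,\nabla\Psi_\gamma\wedge\nabla w_\gamma\,\pi(d\gamma). \tag{5}$$

*Moreover:*

*(i) $F^\star$ is conservative on $\mathbb R^D$ exactly when the second integral vanishes everywhere.*

*(ii) At a level with $c(\gamma)>0$, its integrand vanishes exactly when $\nabla\Psi_\gamma$ and $\nabla w_\gamma$ are linearly dependent. Dependence at all such levels and all points thus implies conservativity.*

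*(iii) This sufficient condition is not necessary: the integrand can be nonzero at every level of the prior while $F^\star$ is conservative.*

*(iv) $F^\star$ need not be conservative.*

*Proof.* For $\gamma<1$,

$$p_\gamma(z)=(1-\gamma)^{-D}\,\mathbb E_x\,\varphi\Big(\frac{z-\gamma x}{1-\gamma}\Big).$$

This function is positive, and it is smooth because all derivatives of $\varphi$ are bounded. Since $\nabla\varphi(\epsilon)=-\epsilon\varphi(\epsilon)$, Bayes' rule gives $\mathbb E[\epsilon\mid z,\gamma]=-(1-\gamma)\nabla\log p_\gamma(z)$. The identity $\gamma(\epsilon-x)=\epsilon-z$ now yields $\mathbb E[\epsilon-x\mid z,\gamma]=\nabla\Psi_\gamma(z)$ for $\gamma>0$. The same formula holds at $\gamma=0$, where $z=\epsilon$.

Averaging over the posterior gives the first formula in (5). The second follows because $w_\gamma\nabla\Psi_\gamma$ has Jacobian $\nabla\Psi_\gamma\nabla w_\gamma^\top+w_\gamma\nabla^2\Psi_\gamma$, whose last term is symmetric.

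For (i), a differentiable gradient field has $A=0$ by (2). Conversely, if $J_{F^\star}$ is symmetric everywhere, then

$$\nabla\!\int_0^1F^\star(sz)\cdot z\,ds=\int_0^1\frac{d}{ds}\big[sF^\star(sz)\big]\,ds=F^\star(z).$$

Part (ii) is the stated property of $\wedge$. Example 1 proves (iii) and (iv). ∎

**Example 1 (One data point).** Let $D\ge2$ and $p_{\rm data}=\delta_\mu$ with $\mu\ne0$, and let $\pi$ be any prior on $[0,1)$. Write

$$u=z-\mu,\qquad t=\frac1{1-\gamma},\qquad \kappa=c(\gamma)\,t .$$

Then $\epsilon=\mu+tu$, so $\nabla\Psi_\gamma=tu$ and $p_\gamma=t^D\varphi(\mu+tu)$. On compact sets where $u\neq0$, this density and its derivatives decay faster than every power of $t$. Hence (A2) and (A3) hold away from $\mu$, and $q$ is continuous and positive there.

Let a bar denote the posterior mean given $z$. From $\nabla\log p_\gamma=-t\mu-t^2u$ we get

$$\nabla w_\gamma=-w_\gamma\big[(t-\bar t\,)\mu+(t^2-\overline{t^2}\,)u\big].$$

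Since $u\wedge u=0$, the second integrand in (5) is $w_\gamma\,\kappa\,(t-\bar t\,)\,\mu\wedge z$. Therefore

$$A_{F^\star}(z)=\operatorname{Cov}(\kappa,t\mid z)\ \mu\wedge z. \tag{6}$$

Fix any $z$ off the line $\mathbb R\mu$, so that $\mu\wedge z\ne0$.

*Cancellation.* Take $c(\gamma)=1-\gamma$ and a prior consisting of two atoms. Then $\kappa=1$, and $F^\star=z-\mu$ is conservative. The integrand is nonzero at both levels, because $\bar t$ lies strictly between the two values of $t$. This proves (iii).

*Asymmetry.* Take the uniform prior and the truncated schedule $c(\gamma)=\lambda\min\{1,(1-\gamma)/(1-a)\}$, with $\lambda>0$ and $0<a<1$. Then $\kappa=\lambda\min\{t,1/(1-a)\}$ is nondecreasing in $t$. It is strictly increasing on $\{\gamma<a\}$, which has positive posterior mass. For two independent posterior draws,

$$\operatorname{Cov}(\kappa,t\mid z)=\tfrac12\,\mathbb E\big[(\kappa-\kappa')(t-t')\mid z\big]>0 .$$

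Thus $A_{F^\star}(z)\ne0$, which proves (iv).

## Appendix D: The Error That No Energy Removes

**Proposition 3 (Positive gap; [1, Prop. 3]).** *Suppose that $F^\star$ is differentiable at $z_0$, that $A=A_{F^\star}(z_0)\ne0$, and that $q\ge q_0>0$ near $z_0$. Then, for all sufficiently small $r>0$,*

$$\mathcal L_{\rm cons}\ \ge\ \frac{q_0\,|B_r|\,r^2\,\|A\|_{\rm Frob}^2}{4(D+2)}\ >\ 0 .$$

*Proof.* Restricting the integral in (1) to $B_r$ gives $\mathcal L_{\rm cons}\ge\frac12q_0|B_r|\inf_E\|F^\star-\nabla E\|_r^2$. By Proposition 1, this infimum is at least $r^2\|A\|_{\rm Frob}^2/(2(D+2))$ for small $r$. ∎

*Remarks.* (a) The statement in [1] assumes that $F^\star$ is $C^1$ and that $q$ is continuous and positive near $z_0$. These conditions imply ours with $q_0=q(z_0)/2$, so that statement is recovered in full.

(b) Example 1 verifies every hypothesis for the uniform prior and the truncated schedule, in every dimension $D\ge2$. For this prior, the example in [1] relies on numerical quadrature.

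## References

[1] L. S. Querol, H. Hayashi, and H. Nagahara, "Give me a brake! Bridging implicit and explicit energy landscapes with conformal equilibrium matching," arXiv:2611.36846, 2026.

[2] R. Wang and Y. Du, "Equilibrium matching: Generative modeling with implicit energy-based models," arXiv:2510.02300, 2025.

[3] M. Sahraee-Ardakan, M. Delbracio, and P. Milanfar, "The geometry of noise: Why diffusion models don't need noise conditioning," arXiv:2602.18428, 2026.

[4] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, pp. 1602–1614, 2011.

[5] C.-H. Chao, W.-F. Sun, B.-W. Cheng, and C.-Y. Lee, "On investigating the conservative property of score-based generative models," in *Proc. ICML*, 2023.

[6] C. Horvat and J.-P. Pfister, "On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models," in *Proc. ICLR*, 2024.

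[7] N. B. Khelifa, R. E. Turner, and R. Venkataramanan, "Diffusion models observe only gradients: A geometric perspective on score matching errors," arXiv:2606.06179, 2026.

[8] D. Barco, M. Balcerak, S. Shit, C. Prabhakar, P. Denzel, B. Menze, and F.-P. Schilling, "Projected energy matching for generative 3D priors," arXiv:2607.07749, 2026.

[9] G. G. Stokes, "On the theories of the internal friction of fluids in motion, and of the equilibrium and motion of elastic solids," *Trans. Cambridge Philos. Soc.*, vol. 8, pp. 287–319, 1845.

[10] G. K. Batchelor, *An Introduction to Fluid Dynamics*. Cambridge University Press, 1967.
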